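# Convergence of online backpropagation with learning rates that are not square summable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence of the weights in online backpropagation is usually proved for square summable learning rates, often under a thinness assumption on the stationary set. We study rates with $\eta_m\to0$ and $\sum\eta_m^2=\infty$, and make no such assumption. The results concern tanh networks of any depth and almost every training set with at least as many patterns as weights. Suppose that a bounded run accumulates at a local minimum whose function needs at least two neurons in each hidden layer after the first. Then the weights converge, and duplicated neurons receive equal output weights up to sign. Only finitely many such limits are possible, although local minima can form continua. With one hidden layer, the output weights of every bounded run converge, even when the run approaches degenerate saddles. The order of the patterns is arbitrary, and the rates may decay arbitrarily slowly. Examples show that the conditions on the sample size and on $\sum\eta_m^2$ are sharp.

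**Keywords:** neural networks, online gradient method, strong convergence, duplicated neurons.

**Mathematics Subject Classification (2020):** 68T07, 90C26.

## Introduction

Online backpropagation corrects the weights of a feedforward network after each training pattern. In every cycle the patterns are presented once, either in a fixed order (OGM-F) or in a newly shuffled order (OGM-SS). Weak convergence means that the gradient of the error tends to zero. Strong convergence means that the weights have a limit.

Wu, Wang, Cheng and Li [1] studied both properties for one hidden layer, and Marakhimov and Khudaybergenov [2] for two. For strong convergence they assume that no coordinate projection of the stationary set has an interior point. This is restrictive. In a tanh network with two hidden layers every coordinate axis consists of stationary points. Moreover, Fukumizu and Amari [3] showed that duplicating a neuron can produce a segment of local minima. Deep versions of their construction are given in [4, 5].

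The learning rate assumption of [2] is printed as $\sum\eta_m^2=\infty$. This is evidently a misprint, since the proof there uses $\sum\eta_m^2<\infty$. It nevertheless suggests a question: *can divergence of $\sum\eta_m^2$ take the place of the assumption on the stationary set?*

Existing results for non-isolated stationary points require the rates to decay quickly. Li, Milzarek and Qiu [6] prove strong convergence from the Kurdyka–Łojasiewicz inequality. Their summability conditions include $\sum\eta_m^3<\infty$, and they do not identify the limit. In another line of work, the second-order term of a training cycle is interpreted as a regularizer [7], and drift along a nondegenerate manifold of minima is described in the limit of small constant rates [8]. Attraction to duplicated neurons has been found in a two-neuron stochastic model [9] and in diffusion models of training [10]. These works anticipate the mechanism used below.

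The objective of this paper is to answer the question for the discrete algorithm itself. We show that divergence of $\sum\eta_m^2$ selects finitely many points from the continua of local minima. The main step is a contraction law for pairs of duplicated neurons. We show that this law determines the limit even though it breaks down whenever an output weight approaches zero.

Sections 1 and 2 describe the network and the training method. The results are stated in Section 3 and proved in Section 4. Section 5 contains the conclusion.

## 1 Problem statement

Consider a network without biases, with $s=n_0$ inputs, hidden layers of widths $n_1,\dots,n_L$, and one output. Put $h=\tanh$ and

$$z^0=x,\qquad u^\ell=W^\ell z^{\ell-1},\qquad z^\ell=h(u^\ell),\qquad N_w(x)=u^{L+1}=d\cdot z^L .$$

Here $W^{L+1}=d^T$, and $w\in\mathbb R^P$ collects all the weights. The network of [2] has $L=2$. We write $b_i$ for the rows of $W^L$, and $z=z^{L-1}$.

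For a training set $\{x^j,O^j\}_{j=1}^J\in\mathbb R^{(s+1)J}$ and an output activation $f$, the error is

$$E=\sum_{j=1}^JE_j,\qquad E_j(w)=\tfrac12\big(f(N_w(x^j))-O^j\big)^2 .$$

Define

$$r_j=\big(f(N_w(x^j))-O^j\big)f'(N_w(x^j)),\qquad \Lambda(\phi)=\sum_jr_j\phi(x^j),\qquad \rho_w(b)=\Lambda\big(h(b\cdot z)\big).$$

The functional $\Lambda$ depends on $w$ only through $N_w$. With $\delta^{L+1}=1$, the gradient is given by

$$\frac{\partial E}{\partial W^\ell_{ia}}=\Lambda(\delta^\ell_iz^{\ell-1}_a),\qquad \delta_i^\ell=h'(u_i^\ell)\sum_kW^{\ell+1}_{ki}\delta_k^{\ell+1}.\tag{1}$$

In particular,

$$\partial_{d_i}E=\rho_w(b_i),\qquad \nabla_{b_i}E=d_i\nabla\rho_w(b_i).\tag{2}$$

Each hidden neuron has a *row* of incoming weights and a *column* of outgoing weights. Negating both is a *sign change*, and it preserves $N_w$. A network is *irreducible* if these rows and columns are nonzero and the rows in each layer are distinct up to sign.

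Otherwise a *reduction step* is possible. Either we delete a neuron with a zero row or column, or, after a sign change if necessary, we merge two neurons with equal rows by adding their columns. Such a step preserves $N_w$ and has two further properties.

**(R1)** The smaller weight space embeds affinely in the larger one, preserving the network function and sending the reduced point to $w$. Hence stationary points reduce to stationary points, and local minima to local minima.

**(R2)** Up to sign, the surviving functions $u_i^\ell,z_i^\ell,\delta_i^\ell$ are unchanged, except that the two functions $\delta$ of merged neurons are added.

If $N_w\not\equiv0$, repeated reduction ends at an irreducible network $\bar w$. It is unique up to permutations and sign changes ([11]; see also Section 4.1). Its widths $\bar n_\ell$ are called the *true widths* of $N_w$. The zero function has true widths zero. For $L=1$ we count the network without hidden neurons as irreducible.

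## 2 Online training of the network

Let $\sigma_m$ be any sequence of permutations of $\{1,\dots,J\}$. A *run* is a sequence

$$w^{mJ+j}=w^{mJ+j-1}-\eta_m\nabla E_{\sigma_m(j)}(w^{mJ+j-1}),\qquad m\ge0,\quad 1\le j\le J.\tag{3}$$

This includes OGM-F and every realization of OGM-SS. Write $w_m=w^{mJ}$ and $g_m=\|\nabla E(w_m)\|$.

Uniformly on bounded sets, Taylor's formula gives

$$w_{m+1}=w_m-\eta_m\nabla E(w_m)+\eta_m^2T_{\sigma_m}(w_m)+O(\eta_m^3),\qquad T_\sigma=\sum_{j'<j}\nabla^2E_{\sigma(j)}\nabla E_{\sigma(j')}.\tag{4}$$

Expanding $E$ and using $C\eta_m^2g_m\le\frac14\eta_mg_m^2+C^2\eta_m^3$, we obtain for small $\eta_m$

$$E(w_{m+1})\le E(w_m)-\tfrac12\eta_mg_m^2+C\eta_m^3.\tag{5}$$

Constants denoted by $C$ may change from line to line.

## 3 Main results

We use the following assumptions.

**(A1)** The output activation $f$ is the identity, tanh, or the logistic function.

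**(A2)** $\eta_m>0$, $\eta_m\to0$ and $\sum_m\eta_m^2=\infty$.

**(A3)** The run is bounded.

**Theorem 1.** *Let (A1) hold and $J\ge P$. For Lebesgue almost every training set, every run satisfying (A2) and (A3) has the following properties.*

*(i) The gradient tends to zero, and the network function converges locally uniformly to a function $N^*$. This function belongs to a finite set that does not depend on the run. Denote its true widths by $\bar n_\ell$.*

*(ii) Suppose that $\bar n_\ell=n_\ell$ for all $\ell<L$. Then $W^1,\dots,W^{L-1}$ and $d$ converge. Write $N^*=\sum_K\bar d_Kh(\bar b_K\cdot z)$ in irreducible form, using the limiting lower layers. There are disjoint nonempty sets $I_K\subset\{1,\dots,n_L\}$ such that*

$$(b_i,d_i)\to\pm\Big(\bar b_K,\frac{\bar d_K}{|I_K|}\Big)\quad(i\in I_K),\qquad d_i\to0\quad\Big(i\notin\bigcup_KI_K\Big).\tag{6}$$

*(iii) Suppose that some accumulation point is a local minimum, and that $\bar n_\ell\ge2$ for $2\le\ell\le L$. Then (ii) applies and the sets $I_K$ cover the last hidden layer. Thus the whole run converges, and its limit belongs to a finite set independent of the initial weights, the rates and the orders.*

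**Theorem 2.** *Let (A1) hold. Each of the following occurs for a nonempty open set of training sets.*

*(a) If $J<P$, there is a continuum of irreducible global minima. All are fixed points of (3), and they compute infinitely many different functions.*

*(b) If $n_L\ge2$ and $J>P+n_{L-1}^2$, there is a segment of local minima $w(\lambda)$, $0<\lambda<1$, on which two neurons share an output weight in the ratio $\lambda:(1-\lambda)$. For each $\lambda$ and $\varepsilon>0$ there is $c>0$ such that a run starting within $c$ of $w(\lambda)$*

- *stays within $\varepsilon$ of $w(\lambda)$ if $\sum\eta_m^2\le c$;*
- *converges to $w(1/2)$ if (A2) holds and $\sup\eta_m\le c$.*

*(c) If $n_L,n_{L-1}\ge2$ and $J>P+n_{L-1}^2$, then for all rates satisfying (A2) with sufficiently small supremum, some initial point and some orders give a bounded run that does not converge. In this run one output weight $d_i$ tends to zero, and only $b_i$ fails to converge.*

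We add three remarks.

(1) For $L=1$ the conditions on true widths are empty, so (6) describes every bounded run. For $L=2$, the width condition in (iii) holds whenever the limiting error is below the infimum of the error with a single neuron in the second hidden layer.

(2) No monotonicity or speed of decay is required. For example, $\eta_m=1/\log(m+2)$ is admissible, although no power of it is summable.

(3) Part (i) combines known ideas: finiteness of the set of stationary functions for generic data goes back to Sontag [12]. The new assertions are (ii) and (iii), together with their sharpness.

## 4 Proofs

Section 4.1 establishes the properties of generic training sets that we need. Section 4.2 contains two lemmas on the dynamics. The theorems are proved in Sections 4.3 and 4.4.

### 4.1 Generic training sets

We use Ax's theorem [13]: if analytic functions $a_1,\dots,a_M$ of one variable, $M\ge1$, are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb C(a_1,\dots,a_M,e^{a_1},\dots,e^{a_M})$ has transcendence degree at least $M+1$ over $\mathbb C$. For results related to the next two lemmas, see [11, 14, 15].

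Let $R_\ell$ be the algebra of real polynomials in the entries of $z^0,\dots,z^\ell$, regarded as functions of $x$.

**Lemma 1.** *Suppose that the rows in each hidden layer are nonzero and distinct up to sign. Then, for each $\ell\le L$, the functions $1$ and $h(u_i^\ell),h'(u_i^\ell),h''(u_i^\ell)$, $i\le n_\ell$, are linearly independent over $R_{\ell-1}$.*

*Proof.* A nontrivial relation remains nontrivial on a generic line $x=te$, and the hypothesis on the rows is preserved there. So assume that there is one input $t$, and use induction on $\ell$.

By the induction hypothesis, $1,t$ and the entries of $z^1,\dots,z^{\ell-1}$ are linearly independent over $\mathbb R$. For each $k\le\ell$ choose a $\mathbb Z$-basis of the additive group generated by the $u_i^k$. This group lies in the real span of the entries of $z^{k-1}$. Hence the union $a_1,\dots,a_M$ of these bases is linearly independent over $\mathbb Q$ modulo constants.

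Every $a_i$ belongs to $\mathbb C(t,e^{a_1},\dots,e^{a_M})$. By Ax's theorem, $t,e^{a_1},\dots,e^{a_M}$ are algebraically independent. In particular, the exponentials of the basis for layer $\ell$ are algebraically independent over $R_{\ell-1}$.

Let $\nu_i$ be the integer coordinate vector of $u_i^\ell$ in that basis. These vectors are nonzero and distinct up to sign. A relation with coefficients in $R_{\ell-1}$ is rational in those exponentials, so it gives an identity

$$c_0(t)+\sum_i\sum_{q=0}^2c_{iq}(t)h^{(q)}(\nu_i\cdot\theta)=0$$

in independent variables $t,\theta$. Fix $t$ and put $\theta=\tau\theta_0$, where the numbers $\lambda_i=\nu_i\cdot\theta_0$ are nonzero and distinct up to sign.

For the largest $|\lambda_i|$, the three functions $h^{(q)}(\lambda_i\tau)$ have poles of orders $1,2,3$ at $\tau=\pi\sqrt{-1}/(2\lambda_i)$. All other terms are regular there, so these three coefficients vanish. Repeating the argument removes all the coefficients. □

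The lemma also gives the uniqueness stated in Section 1. Place two irreducible networks side by side, counting neurons whose outputs agree up to sign only once. In each layer of the resulting network the outputs are linearly independent. Since no column vanishes, equality of the two network functions forces their neurons and weights to agree up to order and sign, successively from the last layer to the first.

**Lemma 2.** *At an irreducible network, the partial derivatives of $N_w$ with respect to the weights are linearly independent functions of $x$. They remain independent after adjoining any one of the following groups:*

- *(a) one function $\delta_k^{\ell+1}z_a^{\ell-1}$, where $1\le\ell\le L$;*
- *(b) one function $\delta_k^{\ell+1}h'(u_i^\ell)z_a^{\ell-1}$, where column $i$ of $W^{\ell+1}$ is not a multiple of the coordinate vector $e_k$;*
- *(c) $h(b\cdot z)$ and the entries of $h'(b\cdot z)z$, where $b\ne0$ and $b\neq\pm b_i$ for all $i$;*
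- *(d) the entries of $h''(b_i\cdot z)(\xi\cdot z)z$, where $\xi\ne0$.*

*Proof.* Consider a relation with coefficient matrices $\dot W^1,\dots,\dot W^{L+1}$ for the derivatives, and coefficient $c$ for the function in (a) or (b). Define

$$\chi^1=\dot W^1x,\qquad \chi^{p+1}=\dot W^{p+1}z^p+W^{p+1}\operatorname{diag}(h'(u^p))\chi^p .$$

At $p=\ell$ add $ce_kz_a^{\ell-1}$ to the right side in case (a), and $ce_kh'(u_i^\ell)z_a^{\ell-1}$ in case (b). Since $h'=1-h^2$, the entries of $\chi^p$ belong to $R_{p-1}$. By (1), the relation says that $\chi^{L+1}=0$.

Suppose that $\chi^{p+1}=0$, and apply Lemma 1 to layer $p$. If $p=\ell$, we first obtain $c=0$. In case (a) this follows from the coefficient of $1$. In case (b) it follows from the coefficient of $h'(u_i^\ell)$, because column $i$ and $e_k$ are independent. The remaining coefficients give $\dot W^{p+1}=0$ and, since no column vanishes, $\chi^p=0$. Downward induction proves the first assertion, (a) and (b).

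Every weight derivative is a combination of the functions $h(b_i\cdot z)$ and $h'(b_i\cdot z)$ over $R_{L-1}$. Thus (d) follows from Lemma 1. So does (c), after adding a neuron with row $b$. □

Below, *definable* means definable in the real exponential field, which is o-minimal [16]. We use the standard dimension theory of such sets [17, Chapter 4]. Dimensions of base and fibres add, sets of dimension zero are finite, and sets of less than full dimension are null. The counting argument follows the approach of [12].

**Lemma 3.** *Let $\Theta$ be a definable set of dimension $k$. Let $y(\theta,x)\in\mathbb R$ and $\phi(\theta,x)\in\mathbb R^q$ be definable, with $q\le J$. Suppose that for each $\theta$ the components of $\phi(\theta,\cdot)$ are analytic and linearly independent on $\mathbb R^s$. For almost every training set, the equation*

$$\sum_j\big(y(\theta,x^j)-O^j\big)\phi(\theta,x^j)=0$$

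*has finitely many solutions in $\Theta$ if $k=q$, and none if $k<q$.*

*Proof.* Fix $\theta$, and divide the training sets solving the equation according to the rank $p$ of the vectors $\phi(\theta,x^j)$. For given inputs, the admissible outputs form an affine space of dimension $J-p$. If $p=q$, these training sets therefore have dimension at most $sJ+J-q$.

If $p<q$, choose $p$ inputs whose vectors span the rest. Each of the other $J-p$ inputs lies in a proper analytic subset of $\mathbb R^s$. The total dimension is then at most $sJ-(J-p)+(J-p)\le sJ+J-q$.

Letting $\theta$ vary gives dimension at most $(s+1)J+k-q$. Projection onto the space of training sets proves both assertions. □

**Lemma 4.** *Let $J\ge P$. For almost every training set, there are only finitely many irreducible stationary networks $\bar w$ with widths $\bar n_\ell\le n_\ell$. Each of them satisfies the following, where $\rho=\rho_{\bar w}$.*

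**(G1)** *If some $\bar n_\ell<n_\ell$, then $\Lambda$ vanishes on no function of type (a) or (b) in Lemma 2.*

**(G2)** *If $\bar n_L<n_L$, then $\rho(b)=0$ and $\nabla\rho(b)=0$ together imply $b=\pm\bar b_K$ for some $K$.*

**(G3)** *If $\bar n_L<n_L$, then every matrix $\nabla^2\rho(\bar b_K)$ is nonsingular.*

*Proof.* Fix the widths, let $\bar P$ be the number of weights, and put $p=\bar n_{L-1}$. Apply Lemma 3 with $y=f(N)$, taking for $\phi$ the families of Lemma 2 multiplied by $f'(N)>0$.

The weight derivatives alone give $k=q=\bar P$, and hence finiteness. For (G1), we have $k\le\bar P$ and $q=\bar P+1\le P$.

For (G2), include $b$ among the parameters and use group (c). Then $k=\bar P+p$ and $q=\bar P+p+1\le P$. The remaining case $b=0$ is excluded by (G1), since $\nabla\rho(0)=\Lambda(z)$.

For (G3), include a unit kernel vector $\xi$ and use group (d). Then $k=\bar P+p-1$ and $q=\bar P+p\le P$. There are only finitely many choices of widths and indices. □

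The next proof moves a local minimum along directions that preserve its function, an idea used in [3–5].

**Lemma 5.** *Let the training set be as in Lemma 4. Let $w$ be a local minimum whose true widths satisfy $\bar n_\ell\ge2$ for $2\le\ell\le L$. Then every $d_i$ is nonzero, and $\bar n_\ell=n_\ell$ for $\ell<L$.*

*Proof.* All nearby networks with the same function are local minima, and hence stationary.

Suppose that a neuron in layer $\ell$ has a zero row. Its column can be varied freely, so (1) gives

$$\Lambda(\delta_k^{\ell+1}z_a^{\ell-1})=0\quad\text{for all }k,a.\tag{7}$$

If instead its column is zero, its row $v$ can be varied freely. Then $\Lambda(\delta_k^{\ell+1}h(v\cdot z^{\ell-1}))=0$ on an open set of $v$, and by analyticity for all $v$. Differentiation at $v=0$ again gives (7).

By (R2), the identities (7) pass to $\bar w$, contradicting (G1). So no row or column vanishes. By (R1), this applies at every stage of the reduction, and all steps are merges.

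Suppose that neurons $i,i'$ in a layer $\ell<L$ are merged at some stage. Before merging, we can add any vector to column $i$ and subtract it from column $i'$. Formula (1) then gives

$$\Lambda\big(\delta_k^{\ell+1}h'(u_i^\ell)z_a^{\ell-1}\big)=0\quad\text{for all }k,a.$$

These identities also pass to $\bar w$, where $\pm u_i^\ell$ survives. Since $\bar n_{\ell+1}\ge2$, some $e_k$ is not parallel to the corresponding column. This contradicts (G1). □

### 4.2 Lemmas on the training dynamics

The first lemma is a standard consequence of (5).

**Lemma 6.** *Let (A2) hold, and let the run stay in a compact set on which $E$ has finitely many critical values. Then $E(w_m)$ converges, and the accumulation points form a compact connected set of stationary points.*

*Proof.* If $E(w_m)$ does not converge, choose a closed interval of positive length, free of critical values, strictly between its lower and upper limits. While $E(w_m)$ lies in this interval, $g_m$ is bounded away from zero, so (5) gives $E(w_{m+1})<E(w_m)$ for large $m$. Since the increments tend to zero, late upward crossings of the interval are impossible. This is a contradiction.

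Suppose that an accumulation point is not stationary. On a small ball about it, (4) and (5) give

$$E(w_m)-E(w_{m+1})\ge c\eta_m\ge c'\|w_{m+1}-w_m\|$$

for large $m$, with $c,c'>0$. Since $\sum\eta_m=\infty$, the run cannot remain in this ball. Every late visit to the concentric ball of half the radius is therefore followed by a fixed decrease of $E$. This contradicts convergence of $E(w_m)$.

Finally, a bounded sequence whose increments tend to zero has a connected accumulation set. □

The second lemma is the key to (6). It assumes nothing about the motion of a coordinate while that coordinate is near zero. The passage to limits of time shifts is a standard device [18].

**Lemma 7.** *Let $\pi:[0,\infty)\to\mathbb R^n$ be bounded and continuous, with $\sum_i\pi_i(t)\to1$. Suppose that for every $\varepsilon>0$ and all $i,k$,*

$$\pi_i(t')-\pi_k(t')=e^{t-t'}\big(\pi_i(t)-\pi_k(t)\big)+o(1)\qquad(t\to\infty),\tag{8}$$

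*uniformly over intervals $[t,t']$ of length at most one on which $|\pi_i|,|\pi_k|\ge\varepsilon$. Then $\pi(t)$ converges, and the nonzero coordinates of its limit are equal.*

*Proof. Step 1: $\pi$ is uniformly continuous.* Otherwise there are intervals $[\alpha_r,\beta_r]$, with $\alpha_r\to\infty$ and lengths tending to zero, on which $\pi$ moves by a fixed amount. We may assume that $\pi(\alpha_r)\to p$. Shorten the intervals so that

$$\max_{t\in[\alpha_r,\beta_r]}\|\pi(t)-\pi(\alpha_r)\|_\infty=\Delta>0,$$

where $\Delta$ is less than half of every nonzero $|p_i|$. Choose $k$ with $p_k\ne0$, and put $q_r(t)=\pi_k(t)-\pi_k(\alpha_r)$.

If $p_i\ne0$, then (8) gives $\pi_i(t)-\pi_i(\alpha_r)=q_r(t)+o(1)$. If $p_i=0$, fix $\varepsilon>0$ and let $t_i$ be the last time in $[\alpha_r,t]$ at which $|\pi_i|\le\varepsilon$. Then

$$\big|\pi_i(t)-q_r(t)+q_r(t_i)\big|\le\varepsilon+o(1).$$

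At a maximum point $t$ of $q_r$, these estimates imply

$$\sum_i\pi_i(t)-\sum_i\pi_i(\alpha_r)\ge\max q_r-n\varepsilon-o(1).$$

The left side tends to zero and $\varepsilon$ is arbitrary, so $\max q_r\to0$. Similarly $\min q_r\to0$. The same two estimates now show that all coordinates move by $o(1)$, contradicting $\Delta>0$.

*Step 2: limit paths.* By the Arzelà–Ascoli theorem, every sequence of shifts $\pi(\alpha_r+\cdot)$ with $\alpha_r\to\infty$ has a locally uniformly convergent subsequence. Let $p:\mathbb R\to\mathbb R^n$ be a limit, and put $y_i(t)=e^tp_i(t)$.

Then $\sum_i y_i=e^t$, and $y_i-y_k$ is locally constant where $y_iy_k\ne0$. The open sets $\{y_i\ne0\}$ cover $\mathbb R$. Hence there is a continuous function $q$ such that $y_i-q$ is locally constant on $\{y_i\ne0\}$ for every $i$.

We claim that $q$ is strictly increasing. Given $\alpha$, choose $\beta>\alpha$ so that the coordinates nonzero at $\alpha$ remain nonzero on $[\alpha,\beta]$. Suppose that $q$ attains its minimum over this interval at some $t>\alpha$. These coordinates then satisfy $y_i(t)\le y_i(\alpha)$. Any other coordinate either vanishes at $t$ or equals $q(t)-q(t_i)\le0$, where $t_i$ is its last zero before $t$. Summing gives $e^t\le e^\alpha$, which is false. So $q(t)>q(\alpha)$ immediately to the right of every $\alpha$, and continuity proves the claim.

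Thus each $y_i$ increases wherever it is nonzero. It also tends to zero as $t\to-\infty$. Consequently $y_i\ge0$, and once $y_i$ is positive it stays positive and has the increments of $q$. In particular, $e^t-1\le n(q(t)-q(0))$ for $t\ge0$. It follows that

$$p_i(0)>0\quad\Longrightarrow\quad p_i(t)\ge e^{-t}p_i(0)+\frac{1-e^{-t}}n\qquad(t\ge0).\tag{9}$$

*Step 3: convergence.* By Step 2, $\liminf\pi_i\ge0$. If $\pi_i$ does not tend to zero, choose $0<\gamma<\min(1/n,\limsup\pi_i)$. By (9), a limit path with $p_i(0)\ge\gamma$ has $p_i\ge\gamma$ on $[0,1]$ and $p_i(1)>\gamma$.

By compactness of the shifts, for all large $t$ the inequality $\pi_i(t)\ge\gamma$ therefore implies that $\pi_i(t+1)\ge\gamma$ and that $\pi_i\ge\gamma/2$ on $[t,t+1]$. Iteration gives $\liminf\pi_i>0$.

For two such indices, every limit path satisfies $p_i-p_k=ce^{-t}$ on $\mathbb R$. Boundedness forces $c=0$, so $\pi_i-\pi_k\to0$. All other coordinates tend to zero and the sum tends to one, which proves the lemma. □

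### 4.3 Proof of Theorem 1

Fix a training set as in Lemma 4, and let $\mathcal A$ be the accumulation set of the run. Points within cycle $m$ differ from $w_m$ by $O(\eta_m)$, so it suffices to study $w_m$.

*Proof of (i).* By (R1) and Lemma 4, the stationary points compute finitely many functions. In particular there are finitely many critical values. By Lemma 6, $\mathcal A$ is connected and consists of stationary points. The continuous map $w\mapsto N_w$ is therefore constant on $\mathcal A$, which proves (i). □

*Proof of (ii).* Every point of $\mathcal A$ reduces to an irreducible network by steps in layer $L$ only. Hence $W^1,\dots,W^{L-1}$ take finitely many values on $\mathcal A$, and are constant there. If $\bar n_L=n_L$, then $\mathcal A$ itself is finite and connected, and we are done.

Assume that $\bar n_L<n_L$, and put $\rho=\rho_{\bar w}$. By (2) and (G2), at every point of $\mathcal A$,

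$$d_i\ne0\quad\Longrightarrow\quad b_i=\pm\bar b_K\ \text{ for some }K.\tag{10}$$

Fix $K$. Choose a smooth odd function $\zeta$ that equals one near $\bar b_K$ and zero near $\pm\bar b_{K'}$ for $K'\ne K$. Define the shares

$$\pi_i(w)=d_i\zeta(b_i)/\bar d_K .$$

By (10) and Lemma 1, $\sum_i\pi_i=1$ on $\mathcal A$. Hence $\sum_i\pi_i(w_m)\to1$.

Fix $\varepsilon>0$ and consider the cycles for which $|\pi_i(w_m)|,|\pi_k(w_m)|\ge\varepsilon$. By (10), along these cycles $b_i$ and $b_k$ approach $\{\pm\bar b_K\}$. Sign changes commute with (3) and preserve the shares, so in any such cycle we may take both signs positive. For large $m$ we then have $\zeta(b_i)=\zeta(b_k)=1$ throughout the cycle.

We first estimate the gradient term of (4). The functions $\rho_{w_m}$ converge to $\rho$ in $C^2$ on compact sets. By (2), their gradients at $b_i$ and $b_k$ are $O(g_m)$. Condition (G3) then gives $\|b_i-b_k\|=O(g_m)$, and therefore

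$$\partial_{d_i}E-\partial_{d_k}E=\rho_{w_m}(b_i)-\rho_{w_m}(b_k)=O(g_m^2).\tag{11}$$

For the second-order term, put

$$a_j=r_jh'\big(\bar b_K\cdot z(x^j)\big)z(x^j),\qquad \kappa=\tfrac12\sum_j\|a_j\|^2,$$

with all quantities evaluated at $\bar w$. We have $\sum_ja_j=\nabla\rho(\bar b_K)=0$. Also $\kappa>0$, since otherwise all $r_jz(x^j)$ vanish, contrary to (G3).

The $d_i$-component of $\nabla^2E_j\nabla E_{j'}$ is the derivative of $r_jh(b_i\cdot z(x^j))$ in the direction $\nabla E_{j'}$. The terms arising from the variations of $r_j$ and $z$ depend on $i$ only through $b_i$. They cancel up to $o(1)$ when we subtract the $d_k$-component. The variation of $b_i$ contributes $d_i\,a_j\cdot a_{j'}+o(1)$. For every permutation $\sigma$,

$$\sum_{j'<j}a_{\sigma(j)}\cdot a_{\sigma(j')}=\tfrac12\Big\|\sum_ja_j\Big\|^2-\tfrac12\sum_j\|a_j\|^2=-\kappa .$$

Thus $X_m=\pi_i(w_m)-\pi_k(w_m)$ satisfies, whatever the order,

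$$X_{m+1}=(1-\kappa\eta_m^2)X_m+O(\eta_mg_m^2)+o(\eta_m^2).\tag{12}$$

Set $t_m=\kappa\sum_{l<m}\eta_l^2$, which tends to infinity by (A2). Let $\pi(t)$ be the piecewise linear path with $\pi(t_m)=\pi(w_m)$. If $t_{m'}-t_m$ stays bounded and $m\to\infty$, then (5) and the convergence of the error give

$$\sum_{m\le l<m'}\eta_lg_l^2\le2\big(E(w_m)-E(w_{m'})\big)+C\sum_{m\le l<m'}\eta_l^3\to0 .$$

So the errors in (12) sum to $o(1)$ over these cycles, while the product of the factors $1-\kappa\eta_l^2$ is $e^{t_m-t_{m'}}+o(1)$. The increments of $t_m$ and of $\pi(w_m)$ tend to zero, so (8) follows.

By Lemma 7, there is a nonempty set $I_K$ such that $\pi_i\to1/|I_K|$ for $i\in I_K$, and $\pi_i\to0$ otherwise. For $i\in I_K$, (10) gives $(b_i,d_i)=\pm(\bar b_K,\bar d_K/|I_K|)$ on $\mathcal A$. The sign is constant because $\mathcal A$ is connected, and the sets $I_K$ are disjoint because the rows $\bar b_K$ are distinct up to sign. If $i$ belongs to no $I_K$, then (10) gives $d_i=0$ on $\mathcal A$. This proves (6). □

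*Proof of (iii).* Apply Lemma 5 to the local minimum in $\mathcal A$. It shows that (ii) applies and that no coordinate of the limit of $d$ vanishes. Hence the sets $I_K$ cover the layer, and all weights converge. There are finitely many choices of $\bar w$, of the sets $I_K$ and of the signs. □

### 4.4 Proof of Theorem 2

*Proof of (a).* Take an irreducible $w$. By Lemma 2, we can choose $J$ inputs for which the vectors $\nabla_wN_w(x^j)$ are independent. Put $O^j=f(N_w(x^j))$.

By the implicit function theorem, every nearby training set has a $(P-J)$-dimensional manifold of irreducible networks with zero error. These are fixed points of (3). By uniqueness of the irreducible network, only finitely many of them compute any given function. □

*A construction for (b) and (c).* Take an irreducible $\bar w$ with widths $n_1,\dots,n_{L-1},n_L-1$ and with $\bar d_1>0$. Denote the weights of this smaller architecture by $\theta$ and its error by $\bar E$. For (b), put $b_0=\bar b_1$. For (c), take $b_0$ different from zero and from all $\pm\bar b_K$.

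Let $\mathcal T$ be spanned by the weight derivatives of $N$ at $\bar w$, by $h(b_0\cdot z)$, and by the entries of $h'(b_0\cdot z)z$. Let $\mathcal S$ consist of the functions $h''(b_0\cdot z)\psi$, where $\psi$ is a quadratic form in $z$. By Lemma 1 the sum $\mathcal T+\mathcal S$ is direct, and its dimension is less than $J$.

Choose generic inputs, so that evaluation at any $J-1$ of them is injective on this sum. Every linear functional on the sum can then be realized as $\Lambda$ by a choice of outputs. We can also make all $r_j$ nonzero, because the $J$ evaluations satisfy a linear relation with no zero coefficient. Choose

$$\Lambda|_{\mathcal T}=0,\qquad \Lambda\big(h''(b_0\cdot z)\psi\big)=\alpha\int_{\|x\|\le1}\psi\,dx,$$

with nonzero residuals of size $O(\alpha)$. Then $\bar w$ is stationary, $\rho(b_0)=0$, $\nabla\rho(b_0)=0$, and $\nabla^2\rho(b_0)$ is positive definite. For small $\alpha>0$, the matrix $\nabla^2\bar E(\bar w)$ is positive definite too, since it differs by $O(\alpha)$ from a positive definite Gram matrix.

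*Proof of (b).* Positivity of both Hessians persists under small changes of the data, with $\bar w$ and $b_0=\bar b_1$ moving continuously. Following [3], replace the first neuron $(b,D)$ of the last hidden layer by

$$\big(b+(1-\lambda)\beta,\ \lambda D\big)\quad\text{and}\quad\big(b-\lambda\beta,\ (1-\lambda)D\big).$$

As $(\theta,\beta)\to(\bar w,0)$,

$$E=\bar E(\theta)+\tfrac12\lambda(1-\lambda)\bar d_1\,\beta^T\nabla^2\rho(b_0)\beta+o(\|\beta\|^2).$$

So the points $w(\lambda)$ with $\theta=\bar w$, $\beta=0$ and $0<\lambda<1$ are local minima, with positive definite normal Hessian.

Work near a compact subsegment that is symmetric about $w(1/2)$ and contains the given point in its interior. There $e=E-\bar E(\bar w)$, $\|\nabla E\|^2$ and the squared distance to the segment are comparable. Let $X$ be the difference of the two output weights. In the derivation of (12), the terms $o(1)$ are now $O(g_m)$, so

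$$X_{m+1}=(1-\kappa\eta_m^2)X_m+O(\eta_mg_m^2+\eta_m^3).$$

As long as the run stays in this neighbourhood, (5) gives

$$e_m\le e_0+C\sup_l\eta_l^2,\qquad |X_m-X_0|\le C\Big(e_0+\sum_{l<m}\eta_l^2\Big).$$

These bounds prove the first assertion.

For the second, put $Y_m=|X_m|+Me_m$ with $M$ large. For small rates,

$$Y_{m+1}\le(1-\kappa\eta_m^2)Y_m+C\eta_m^3 .$$

Hence $Y_m\le\max(Y_0,C\sup_l\eta_l/\kappa)$. Together with the bound on $e_m$, this keeps the run in the neighbourhood. Under (A2) the same recursion gives $Y_m\to0$, so $w_m\to w(1/2)$. □

*Proof of (c).* Change $\Lambda(h(b_0\cdot z))$ to a very small negative number, keeping its values on the other generators. The zero set of $\rho$ then contains a small smooth sphere $\Sigma$ around $b_0$, on which $\nabla\rho\ne0$.

Put $\rho_j(b)=r_jh(b\cdot z(x^j))$. By Lemma 2(c) and the choice of the data, for $b\in\Sigma$ and $\xi\ne0$,

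$$(\rho_j(b))_{j}\quad\text{and}\quad(\xi\cdot\nabla\rho_j(b))_{j}\quad\text{are linearly independent in }\mathbb R^J.\tag{13}$$

All these properties persist under small changes of the data.

Add a neuron with row $b$ and output weight $D$. The set $\mathcal M=\{\theta=\bar w,\ D=0,\ b\in\Sigma\}$ is a compact manifold of stationary points. If $\tau$ denotes displacement normal to $\Sigma$, its normal Hessian is the quadratic form

$$\dot\theta^T\nabla^2\bar E(\bar w)\dot\theta+D\big(2\|\nabla\rho(b)\|\tau+\text{a linear form in }\dot\theta,D\big).$$

This form is nondegenerate and has exactly one negative eigenvalue. The corresponding eigenvector has a nonzero $D$-component, so it can be oriented continuously over $\mathcal M$.

Near $\mathcal M$ write $w=p+\nu$, with $p\in\mathcal M$ and $\nu$ normal. Let $\mu$ be the signed component of $\nu$ along that eigenvector, and let $\omega$ be the norm of the remainder. In the tube $|\mu|,\omega\le\varepsilon$, with $\varepsilon$ small and $\sup\eta_m\le\varepsilon^2$, formula (4) gives

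$$\mu_{m+1}=(1+c_m\eta_m)\mu_m+O(\eta_m\varepsilon^2),\qquad \omega_{m+1}\le(1-c\eta_m)\omega_m+O(\eta_m\varepsilon^2),$$

where $c_m\ge c>0$. Thus the sequence $w_m$ can leave the tube only through $\mu>\varepsilon$ or $\mu<-\varepsilon$. If $|\mu_m|=\varepsilon$, it leaves on that side in the next cycle.

Fix any orders, and consider initial points on the segment $\omega=0$, $|\mu|\le\varepsilon$ over one point of $\mathcal M$. The two exit sets are disjoint, relatively open and nonempty. By connectedness, some run never leaves. The only stationary points near the tube are those of $\mathcal M$, so $\nu_m\to0$ by Lemma 6.

We now specify the orders. Divide the cycles into consecutive blocks with $1\le\sum\eta_m^2\le2$. Use a single permutation in each block, and use every permutation in infinitely many blocks.

Since $\nabla E(w)=\nabla^2E(p)\nu+O(\|\nu\|^2)$ and the first term is normal to $\mathcal M$, formula (4) yields

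$$p_{m+1}-p_m=\eta_m^2\,\Pi T_{\sigma_m}(p_m)+O(\eta_mg_m^2+\eta_m^3),$$

where $\Pi$ is the tangential projection. By (5), the errors sum to $o(1)$ over late blocks. If the run converged to $p^*$, we would therefore have $\Pi T_\sigma(p^*)=0$ for every $\sigma$.

At $D=0$, the $b$-component of $T_\sigma$ is $\sum_{j'<j}\rho_{\sigma(j')}\nabla\rho_{\sigma(j)}$. Since $n_{L-1}\ge2$, the sphere $\Sigma$ has a nonzero tangent vector $\xi$ at the limit. Exchanging the first two patterns gives

$$\rho_j\,\xi\cdot\nabla\rho_{j'}=\rho_{j'}\,\xi\cdot\nabla\rho_j\qquad\text{for all }j,j',$$

which contradicts (13). So $\theta\to\bar w$ and $D\to0$, while $b$ does not converge. □

## 5 Conclusion

For generic data with $J\ge P$, divergence of $\sum\eta_m^2$ can replace the thinness assumption on the stationary set at local minima whose function needs at least two neurons in each hidden layer after the first. It also identifies the limit: duplicated neurons share their output weight equally, whatever the order of the patterns. When only the last hidden layer is redundant, the same description holds at saddles. The only weights that can then fail to converge are the incoming weights of neurons whose output weights tend to zero.

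If the limit function leaves a lower layer redundant, we have proved only weak convergence and convergence of the function. By Lemma 5, this can happen at a local minimum only when some hidden layer after the first has true width at most one. The behaviour of the weights in the presence of such redundancy is not settled here.
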